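# Least Squares Linear Discriminant Analysis Beyond the Rank Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Discriminant Analysis (LDA) can be computed by multivariate linear regression when the scatter matrices satisfy a rank condition (Ye, 2007). Without this condition, the least squares formulation (LS-LDA) distorts the distances of LDA, and on a fixed dataset the distortion can be arbitrarily large. In this paper, we determine how large it can be when the samples are independent and the class distributions are arbitrary. The answer depends on the smallest average leverage $h$ of a class, the number of classes $k$, and the smallest class size $m$. If $m\to\infty$ and $k=m^{\beta+o(1)}$ with $\beta$ not an integer, then the worst-case distortion is asymptotically $h^{-\lceil\beta\rceil/2}$. The upper bound fails with probability exponentially small in $m$, holds in every dimension, and needs no moment assumptions. Explicit examples attain it. A sharp bound in expectation, valid for all sample sizes, is also given.

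## 1. Introduction

Linear Discriminant Analysis (LDA) maps data from $k$ classes to at most $k-1$ dimensions, where a distance-based classifier is usually applied. For two classes it has long been known to be a least squares problem (Duda et al., 2000). Ye (2007) extended this to any number of classes. His formulation, LS-LDA, gives the same pairwise distances as LDA whenever the between-class, within-class and total scatter matrices satisfy

$$\operatorname{rank}(S_b)+\operatorname{rank}(S_w)-\operatorname{rank}(S_t)=0. \tag{1}$$

Condition (1) holds for linearly independent samples (Ye & Xiong, 2006), and a similar equivalence is known for canonical correlation analysis (Sun et al., 2011). When (1) fails, regression still finds the LDA subspace, and LDA can be recovered by solving a further eigenvalue problem (Hastie et al., 1994; Sun et al., 2010; Zhang et al., 2010; Lee & Kim, 2015). These results do not say how much that further step changes the distances.

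Ye measured the change by a *ratio*, which is 1 under (1). One of his nine datasets, DOC2, violates the condition, yet its ratio never exceeds 1.023. This raises the question of whether something keeps the ratio small on sampled data, and how large it can be. Random matrix theory describes the relevant eigenvalues for Gaussian data (Wachter, 1980; Bao et al., 2019), and for non-normal populations with a common covariance under moment conditions (Bai et al., 2018). Sparse documents with class-specific vocabularies and repeated items are far from these models. We are not aware of an earlier bound that holds for arbitrary class distributions.

In this paper, we answer the question assuming only independent sampling. Let $m$ be the smallest class size, and let $h$ be the smallest class average of the diagonal of the hat matrix. The worst-case ratio is asymptotically $h^{-1/2}$ when $k\ll m$. It rises to $h^{-1}$ once $k\gg m$, to $h^{-3/2}$ once $k\gg m^2$, and so on (see Section 5). The Gaussian null model shows no such staircase, since its limiting spectrum (Wachter, 1980) shrinks to a point as the class size grows. We also show that two repeated documents would account for all ten ratios reported for DOC2 (see Section 6).

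## 2. Overview of Least Squares LDA

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ hold samples from $k\ge2$ classes of sizes $n_1,\dots,n_k$, and let $m=\min_a n_a$. Write $\bar x$ for the global centroid and $e$ for a vector of ones. Define $Y\in\mathbb R^{n\times k}$ by $Y_{ia}=1/\sqrt{n_a}$ if $x_i$ is in class $a$, and $Y_{ia}=0$ otherwise, so that $Y^TY=I$. Put

$$H_t=\frac{1}{\sqrt n}(X-\bar xe^T),\qquad H_b=H_tY.$$

The scatter matrices are $S_t=H_tH_t^T$, $S_b=H_bH_b^T$ and $S_w=S_t-S_b$.

Let $1\ge\alpha_1^2\ge\dots\ge\alpha_{k-1}^2\ge0$ be the $k-1$ largest eigenvalues of $H_b^TS_t^+H_b$, where $S_t^+$ is the pseudo-inverse. Exactly $q=\operatorname{rank}(S_b)$ of them are positive, and these are also the positive eigenvalues of $S_t^+S_b$. The LDA transformation $G$ consists of the corresponding eigenvectors of $S_t^+S_b$, chosen so that $G^TS_tG=I_q$.

LS-LDA regresses the centered version of $\sqrt n\,Y$ on the centered data, which gives $W=S_t^+H_b$. By Eq. (25) of Ye (2007), $WW^T=G\operatorname{diag}(\alpha_1^2,\dots,\alpha_q^2)G^T$. For $q\geq 1$ it follows that

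$$\alpha_q\|G^Tx\|\le\|W^Tx\|\le\alpha_1\|G^Tx\|\qquad\text{for all }x\in\mathbb R^d,$$

and both constants are attained. Ye's ratio

$$\rho=\alpha_1/\alpha_q$$

is therefore the distortion between the two reduced spaces. In particular, the two nearest-neighbor classifiers agree at a test point whenever, in the LDA space, its second-nearest class is more than $\rho$ times as far away as its nearest class. Since $\rho\le1/\alpha_{k-1}$, we seek lower bounds on $\alpha_{k-1}$.

## 3. Class Leverage versus the Rank Difference

Let $z_i=(x_i^T,1)^T$ and $Z=[z_1,\dots,z_n]$. The hat matrix of the regression is the orthogonal projection

$$P=Z^T(ZZ^T)^+Z=\frac1n ee^T+H_t^TS_t^+H_t. \tag{2}$$

Its diagonal entries are the leverages of the samples (Hoaglin & Welsch, 1978). Define the *class leverages* by

$$h_a=\frac1{n_a}\sum_{i\text{ in class }a}P_{ii},\qquad D=\operatorname{diag}(h_1,\dots,h_k),\qquad h=\min_a h_a .$$

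Let $\nu=n-1-\operatorname{rank}(S_t)$ be the dimension of the space of affine relations among the samples. Taking traces in (2) gives

$$\sum_a n_a(1-h_a)=\nu. \tag{3}$$

Thus $h\ge1-\nu/m$, and $h=1$ for linearly independent samples.

The eigenvalues of LDA can also be read from $P$. The unit vector $\pi=Y^Te/\sqrt n$ satisfies $H_b\pi=0$, and

$$M:=Y^TPY=\pi\pi^T+H_b^TS_t^+H_b. \tag{4}$$

Hence $M$ has eigenvalues $1,\alpha_1^2,\dots,\alpha_{k-1}^2$.

The left side of (1), the *rank difference*, counts the $\alpha_i$ that lie strictly between 0 and 1 (Ye, 2007, Appendix C). On a fixed dataset, neither this number nor $h$ controls $\rho$. To see this, let $k\ge3$ and $m\ge 2$, take a unit vector $f\perp e$, and choose $X$ with row space $\{e,f\}^\perp$. Then $P=I-ff^T$, so

$$\nu=1,\qquad h\ge1-1/m,\qquad \alpha_1=1,\qquad \alpha_{k-1}^2=1-\|Y^Tf\|^2 .$$

The last number can be anywhere in $(0,1)$, and the rank difference is then 1.

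A bound on $\rho$ must therefore use the way the data are sampled. From now on, **the class sizes are fixed, the samples are independent, and samples in the same class have the same distribution.** Nothing else is assumed.

## 4. Regression of a Class Contrast on Independent Samples

For $\theta\in\mathbb R^k$, the response $v=Y\theta$ is constant on each class, and

$$\theta^TM\theta-\theta^TD\theta=\sum_{i\ne j}v_iv_jP_{ij}. \tag{5}$$

In this section we show that this sum is unlikely to be much below zero. The starting point is that an off-diagonal entry of the hat matrix is a positive semi-definite kernel in its two samples, even though both also enter the matrix being inverted. All proofs are in the Appendix.

**Lemma 4.1.** *For any positive definite matrix $A$, the kernel*
$$K_A(z,z')=z^T(A+zz^T+z'z'^T)^{-1}z'$$
*is positive semi-definite, and $K_A(z,z)\le1/2$.*

In one dimension, the resulting inequality $\mathbb E[z_1z_2/\sum_iz_i^2]\ge0$ is known from the theory of self-normalized sums (Jonsson, 2010; see also Giné et al., 1997). For LDA the lemma gives the following bound.

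**Theorem 4.1.** *For all class sizes and class distributions,*
$$\mathbb E\sum_{i=1}^{k-1}(1-\alpha_i^2)\le\mathbb E\sum_{a=1}^k(1-h_a)\le\frac{\mathbb E\,\nu}{m}.$$
*For every $m\ge2$, the factor $1/m$ in the bound on the first expectation cannot be reduced.*

By Markov's inequality, a bounded expected number of affine relations gives $\rho=1+O(1/m)$ in probability. When $\nu$ is comparable to $n$, however, Theorem 4.1 says little about the smallest eigenvalue, and we need an exponential bound on (5).

We first obtain one for a random subset of a fixed pool. Fix a positive definite matrix $A_0$, and vectors $z_i$ with labels $v_i\in[-1,1]$ indexed by a finite set $\Omega$. For $S\subseteq\Omega$, put

$$A_S=A_0+\sum_{i\in S}z_iz_i^T,\qquad \Delta(S)=\sum_{i,j\in S,\ i\ne j}v_iv_j\,z_i^TA_S^{-1}z_j .$$

**Lemma 4.2.** *Let $0<p,\varepsilon\le1/4$, with $1/p$ an integer. Let $\Omega$ consist of $s$ blocks of sizes $n_1/p,\dots,n_s/p$, where the $n_a$ are positive integers. Put $N=\sum_an_a$ and $V=\sum_{i\in\Omega}v_i^2$. Form $T$ by choosing $n_a$ indices uniformly without replacement from block $a$, independently for each $a$. Then*
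$$\Pr\{\Delta(T)<-2p^2V-5\varepsilon N\}\le4^s\exp(-\varepsilon^4N/4104).$$

The proof uses a ghost sample in the manner of Vapnik and Chervonenkis (1971).

The error $5\varepsilon N$ is too large when the entries of $v$ have very different sizes. This happens if the classes are unbalanced, or if $\theta$ mixes a few large entries with many small ones. We remove the difficulty by fitting the different scales of $v$ one after another. The result also allows the subtraction of any multiple of a second contrast.

**Theorem 4.2.** *For each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$, with the following property. Let $\theta,\phi\in\mathbb R^k$ be fixed vectors with disjoint supports. Suppose that $\|\theta\|\le1$, that $\theta$ has at most $s$ nonzero entries, and that $\theta_a^2/n_a\le1/R$ for all $a$. Then*
$$\Pr\Big\{\min_{t\in\mathbb R}\,(\theta+t\phi)^TM(\theta+t\phi)<\theta^TD\theta-\delta\Big\}\le8^s\exp(-c_\delta R).$$

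## 5. Relationship between Class Leverage and the Distortion

The eigenvector for $\alpha_{k-1}^2$ depends on the data, so Theorem 4.2 must be applied to many vectors at once. When $k\ll m$, a single union bound suffices. For larger $k$ we split a vector into $J$ pieces according to the sizes of its entries, a standard device in the study of smallest singular values (see, e.g., Rudelson & Vershynin, 2008). Each piece contributes one factor $h$.

**Theorem 5.1.** *For each integer $J\ge1$ and each $\delta\in(0,1)$ there are $c>0$ and $m_0$, depending only on $J$ and $\delta$, such that the following holds. If*
$$m\ge m_0\qquad\text{and}\qquad k\le\frac{c\,m^J}{(\log m)^{J-1}},$$
*then, in any dimension and for any class distributions,*
$$\alpha_{k-1}^2\ge h^J-\delta$$
*with probability at least $1-\exp(-cm)$. For $J=1$, the stronger inequality $M\succeq D-\delta I$ holds with the same probability.*

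Here $h$ is computed from the same data as $\alpha_{k-1}$, and the classes may be arbitrarily unbalanced.

The exponent $J$ cannot be improved. In the examples that show this, the classes form trees, and each sample of an internal class contains a feature that belongs to a randomly chosen child class. The variation within a class can then be partly cancelled by the centroids of about $m$ children, theirs by about $m^2$ grandchildren, and so on.

**Theorem 5.2.** *Fix $J\ge1$ and $h_0\in(0,1)$. Let $m\to\infty$ and $k/m^{J-1}\to\infty$. There are dimensions $d$ and distributions for $k$ classes of size $m$ such that $\alpha_1=1$ almost surely and, in probability,*
$$h\to h_0\qquad\text{and}\qquad\alpha_{k-1}^2\le h_0^J+o(1).$$

Applying both theorems with $J=\lceil\beta\rceil$ determines the worst case.

**Corollary 5.1.** *Fix $h_0\in(0,1)$ and a non-integer $\beta>0$. Let $m\to\infty$ with $\log k/\log m\to\beta$. For any class distributions with $h\ge h_0-o(1)$ in probability,*
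$$\rho\le h_0^{-\lceil\beta\rceil/2}+o(1)\quad\text{in probability}.$$
*There are class distributions for which $h\to h_0$ and $\rho\to h_0^{-\lceil\beta\rceil/2}$ in probability.*

The first step of the staircase is located without a logarithmic gap. The bound $\alpha_{k-1}^2\ge h-o(1)$ holds for all distributions if $k/m\to0$, and it fails for some if $k/m\to\infty$.

## 6. The DOC2 Experiments Revisited

DOC2 has 320 documents in four classes. The accuracies in Table 1 of Ye (2007) are multiples of $1/108$, which is consistent with 27 test and 53 training documents per class. Over the ten splittings, the ratio takes only five values.

Suppose that the only affine relations come from documents repeated across classes 1 and 2. A document with $r_1$ and $r_2$ training copies in these classes contributes a block $I-ee^T/(r_1+r_2)$ to $I-P$. By (4),

$$\alpha_1=\alpha_2=1,\qquad 1-\alpha_3^2=\frac{\omega}{53},\qquad \omega=\sum_{\text{documents}}\frac{2r_1r_2}{r_1+r_2}.$$

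If the full dataset has one repeated pair and one repeated triple, then $\omega\in\{0,1\}+\{0,1,4/3\}$. Table 1 compares these five possibilities with the reported values.

*Table 1.* Ratios $(1-\omega/53)^{-1/2}$ implied by one repeated pair and one repeated triple, and ratios reported for DOC2.

| $\omega$ | 0 | 1 | 4/3 | 2 | 7/3 |
|---|---|---|---|---|---|
| Implied ratio | 1.0000 | 1.0096 | 1.0128 | 1.0194 | 1.0228 |
| Reported ratio | 1.000 | 1.010 | 1.013 | 1.019 | 1.023 |
| Number of splittings | 2 | 3 | 2 | 2 | 1 |

All ten ratios agree to the reported precision. So do the rank differences, which are 0 when $\omega=0$ and 1 otherwise. In this account $1-\alpha_3^2\le\nu/53$, which is the scale given by Theorem 4.1. We have not inspected the documents, so the repetitions are an inference from the published table.

## 7. Conclusion and Discussion

We have determined the worst-case distortion between LS-LDA and LDA on independent samples. It is governed by the smallest class leverage $h$, and it grows by a factor $h^{-1/2}$ each time the number of classes passes a power of the class size.

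The bounds extend to the ridge formulation proposed by Ye (2007). The proofs allow any fixed positive semi-definite matrix to be added to $ZZ^T$ in (2). Adding $\operatorname{diag}(n\gamma I_d,0)$ replaces $S_t^+$ by $(S_t+\gamma I)^{-1}$ in the definitions of both $\alpha_i$ and $h_a$. Theorem 5.1 and the first inequality of Theorem 4.1 then hold unchanged for every $\gamma>0$.

Some questions remain. Our constant $c$ is exponentially small in a power of $J/\delta$, so Theorem 5.1 is not a practical finite-sample certificate. We do not know whether its logarithmic factor is needed for $J\ge2$, or what the worst case is when $k$ is a constant multiple of $m^J$. Finally, the results concern distances, and comparing the accuracies of the two classifiers would also require information about the margins of test points.

## References

Bai, Z., Choi, K. P., & Fujikoshi, Y. (2018). Limiting behavior of eigenvalues in high-dimensional MANOVA via RMT. *Annals of Statistics*, *46*, 2985–3013.

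Bao, Z., Hu, J., Pan, G., & Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: Finite rank case. *Annals of Statistics*, *47*, 612–640.

Duda, R., Hart, P., & Stork, D. (2000). *Pattern classification*. Wiley.

Giné, E., Götze, F., & Mason, D. M. (1997). When is the Student t-statistic asymptotically standard normal? *Annals of Probability*, *25*, 1514–1531.

Hastie, T., Tibshirani, R., & Buja, A. (1994). Flexible discriminant analysis by optimal scoring. *Journal of the American Statistical Association*, *89*, 1255–1270.

Hoaglin, D. C., & Welsch, R. E. (1978). The hat matrix in regression and ANOVA. *The American Statistician*, *32*, 17–22.

Hochbaum, D. S., & Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, *32*, 130–136.

Jonsson, F. (2010). On the quadratic moment of self-normalized sums. *Statistics & Probability Letters*, *80*, 1289–1296.

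Kaas, R., & Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica*, *34*, 13–18.

Lee, K., & Kim, J. (2015). On the equivalence of linear discriminant analysis and least squares. *AAAI*.

Rudelson, M., & Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, *218*, 600–633.

Rudelson, M., & Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, *18*, no. 82.

Sun, L., Ceran, B., & Ye, J. (2010). A scalable two-stage approach for a class of dimensionality reduction techniques. *KDD*.

Sun, L., Ji, S., & Ye, J. (2011). Canonical correlation analysis for multilabel classification: A least-squares formulation, extensions, and analysis. *IEEE Trans. Pattern Analysis and Machine Intelligence*, *33*, 194–200.

Vapnik, V. N., & Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, *16*, 264–280.

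Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Annals of Statistics*, *8*, 937–957.

Ye, J. (2007). Least squares linear discriminant analysis. *ICML*.

Ye, J., & Xiong, T. (2006). Computational and theoretical analysis of null space and orthogonal linear discriminant analysis. *Journal of Machine Learning Research*, *7*, 1183–1204.

Zhang, Z., Dai, G., Xu, C., & Jordan, M. I. (2010). Regularized discriminant analysis, ridge regression and beyond. *Journal of Machine Learning Research*, *11*, 2199–2228.

Zhou, S. (2019). Sparse Hanson–Wright inequalities for subgaussian quadratic forms. *Bernoulli*, *25*, 1603–1639.

## Appendix

### A. Proof of Lemma 4.1

*Proof.* Replacing each vector $z$ by $A^{-1/2}z$, we may take $A=I$. With $C=[z,z']$, we have $C^T(I+CC^T)^{-1}C=I-(I+C^TC)^{-1}$. The off-diagonal entry of this $2\times2$ matrix is

$$K_I(z,z')=\frac{z^Tz'}{(1+\|z\|^2)(1+\|z'\|^2)-(z^Tz')^2}=\sum_{l\ge0}\frac{(z^Tz')^{2l+1}}{(1+\|z\|^2)^{l+1}(1+\|z'\|^2)^{l+1}}.$$

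The series converges by the Cauchy–Schwarz inequality, and each term is a positive semi-definite kernel. Finally, $K_I(z,z)=\|z\|^2/(1+2\|z\|^2)\le1/2$. □

### B. Proof of Theorem 4.1

*Proof.* Let $z,z'$ be independent and identically distributed. Applying Lemma 4.1 to $r$ independent copies gives $r/2+r(r-1)\mathbb EK_A(z,z')\ge0$. Letting $r\to\infty$ shows that $\mathbb EK_A(z,z')\ge0$.

Let $i\ne j$ be in the same class, and let $\tau>0$. Conditioning on the other samples, we obtain $\mathbb E\,z_i^T(\tau I+ZZ^T)^{-1}z_j\ge0$. The quantity inside the expectation is bounded by 1 in absolute value and tends to $P_{ij}$ as $\tau\to0$. Hence $\mathbb EP_{ij}\ge0$, and so $\mathbb EM_{aa}\ge\mathbb Eh_a$. Since $\sum_i(1-\alpha_i^2)=\operatorname{tr}(I-M)$, the first inequality follows. The second follows from (3).

For sharpness, take two classes of size $m$ in orthogonal subspaces of dimension $m-1$. Let $x_i=\exp(Lu_i)g_i$, where $g_i$ is standard Gaussian in the subspace of its class and $u_i$ is independent and uniform on $[0,1]$. Almost surely each class has a unique linear relation with coefficients summing to 1. The difference of these two relations spans the affine relations, so $\nu=1$. As $L\to\infty$, the relation of each class tends to the indicator of its sample with the smallest $u_i$. Thus $1-\alpha_1^2\to1/m$, and the same holds in expectation by bounded convergence. □

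### C. Proof of Lemma 4.2

We use two auxiliary lemmas. The second is a sparse Hanson–Wright bound, proved by the method of Rudelson and Vershynin (2013) and Zhou (2019).

**Lemma C.1.** *If $S\subseteq U\subseteq\Omega$, then $\Delta(U)\le\Delta(S)+|U\setminus S|$.*

*Proof.* Put $r_i(S)=1-z_i^TA_S^{-1}z_i\ge0$ for $i\in S$, and $r_i(S)=0$ otherwise. Then

$$\Delta(S)=\sum_iv_i^2r_i(S)-\min_w\Big\{w^TA_0w+\sum_{i\in S}(v_i-z_i^Tw)^2\Big\}.$$

The minimum is nondecreasing in $S$, and so is each $r_i(S)$. As $v_i^2\le1$, it follows that $\Delta(U)-\Delta(S)\le\sum_i(r_i(U)-r_i(S))$. Now $\sum_ir_i(S)=|S|-\operatorname{tr}(I-A_0A_S^{-1})$, and the trace is nondecreasing in $S$. □

**Lemma C.2.** *Let $B$ be a symmetric $u\times u$ matrix with zero diagonal and spectral norm at most 1. Let $\xi$ have independent Bernoulli$(\varepsilon)$ entries. For $0\le\lambda\le1/16$,*
$$\mathbb E\exp\{\lambda(\xi^TB\xi-\varepsilon^2e^TBe)\}\le\exp(513\lambda^2\varepsilon^2u).$$

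*Proof.* With $\bar\xi=\xi-\varepsilon e$, the centered form equals $\bar\xi^TB\bar\xi+2\varepsilon e^TB\bar\xi$. Hoeffding's lemma gives $\mathbb E\exp(4\lambda\varepsilon e^TB\bar\xi)\le\exp(2\lambda^2\varepsilon^2u)$. By the Cauchy–Schwarz inequality, it remains to show that

$$\mathbb E\exp(2\lambda\bar\xi^TB\bar\xi)\le\exp(1024\lambda^2\varepsilon^2u). \tag{6}$$

Let $\zeta=\xi-\xi'$, with $\xi'$ an independent copy of $\xi$. Then $\mathbb E[\zeta^TB\zeta\mid\xi]=\bar\xi^TB\bar\xi$. Also, $\zeta^TB\zeta$ is the average of $4\sum_{i\in\mathcal I,j\notin\mathcal I}B_{ij}\zeta_i\zeta_j$ over all subsets $\mathcal I$ of the indices. By Jensen's inequality, it suffices to bound

$$\mathbb E\exp\Big(t\sum_{i\in\mathcal I,\,j\notin\mathcal I}B_{ij}\zeta_i\zeta_j\Big),\qquad t=8\lambda\le\tfrac12,$$

for each fixed $\mathcal I$.

Write $\zeta_i$ as a uniform random sign times an independent Bernoulli variable $\chi_i$ of mean at most $2\varepsilon$. Condition on $\chi$, and let $B'=(\chi_i\chi_jB_{ij})_{i\in\mathcal I,j\notin\mathcal I}$. Since $\cosh x\le\exp(x^2/2)$, replacing the signs by standard Gaussians, first on $\mathcal I$ and then on its complement, can only increase the expectation. The Gaussian expectation is

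$$\det(I-t^2B'^TB')^{-1/2}\le\exp(t^2\|B'\|_F^2).$$

For $0\le x\le1$ we have $\mathbb E\exp(x\chi_i)\le\exp(4\varepsilon x)$. Apply this first for $i\in\mathcal I$ and then for $j\notin\mathcal I$. Both applications are valid because $\sum_jB_{ij}^2\le1$ for every $i$. The result is $\exp(16\varepsilon^2t^2\|B\|_F^2)$, and $\|B\|_F^2\le u$ gives (6). □

*Proof of Lemma 4.2.* The bound exceeds 1 if $s>\varepsilon^2N$, so assume $s\le\varepsilon^2N$. Independently, put each index of $\Omega$ in a set $S$ with probability $p$, in a ghost set $\Gamma$ with probability $p\varepsilon/(1-\varepsilon)$, and in neither otherwise. Let $U=S\cup\Gamma$ and

$$Q=\sum_{i,j\in\Gamma,\ i\ne j}v_iv_j\,z_i^TA_U^{-1}z_j .$$

*Conditioning on $S$.* Each index outside $S$ lies in $\Gamma$ independently, with odds $r=p\varepsilon/(1-\varepsilon-p)\le2p\varepsilon$. In particular $\mathbb E[\,|\Gamma|\mid S]\le2\varepsilon N$.

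Fix $i\ne j$ outside $S$, condition also on the status of all other indices, and let $U'=U\setminus\{i,j\}$. If $i,j\in\Gamma$, then $z_i^TA_U^{-1}z_j=K_{A_{U'}}(z_i,z_j)$. If $i,j\notin U$, then $U=U'$. The first event is $r^2$ times as likely as the second. Summing over pairs and using Lemma 4.1,

$$\mathbb E[Q\mid S]=r^2\,\mathbb E\Big[\sum_{i,j\notin U,\ i\ne j}v_iv_jK_{A_U}(z_i,z_j)\,\Big|\,S\Big]\ge-\frac{r^2V}{2}\ge-2p^2\varepsilon^2V. \tag{7}$$

*Conditioning on $U$.* Each index of $U$ lies in $\Gamma$ independently with probability $\varepsilon$. The matrix $(v_iv_jz_i^TA_U^{-1}z_j)_{i,j\in U}$ and its diagonal part both lie between $0$ and $I$, so their difference has norm at most 1. By Lemma C.2, the variable

$$\Xi=\lambda\big(Q-\varepsilon^2\Delta(U)\big)-513\lambda^2\varepsilon^2|U|,\qquad\lambda=\varepsilon/2052,$$

satisfies $\mathbb E\exp\Xi\le1$. Jensen's inequality gives $\mathbb E\exp(\mathbb E[\Xi\mid S])\le1$. Moreover, by (7) and Lemma C.1,

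$$\mathbb E[\Xi\mid S]\ge\lambda\varepsilon^2\big(-2p^2V-\Delta(S)-2\varepsilon N\big)-513\lambda^2\varepsilon^2\big(|S|+2\varepsilon N\big). \tag{8}$$

*Fixing the sample sizes.* Let $\mathcal E$ be the event that, for every $a$, the set $S$ has between $n_a$ and $n_a+2\sqrt{n_a}$ elements in block $a$. A binomial variable with integer mean has that mean as a median (Kaas & Buhrman, 1980). Together with Chebyshev's inequality, this gives $\Pr(\mathcal E)\ge4^{-s}$.

On $\mathcal E$, form $T$ by choosing $n_a$ elements of $S$ uniformly in each block. Given $\mathcal E$, this set has the law stated in the lemma, and $|S\setminus T|\le2\sqrt{sN}\le2\varepsilon N$.

Suppose that $\mathcal E$ occurs and $\Delta(T)<-2p^2V-5\varepsilon N$. Then $\Delta(S)<-2p^2V-3\varepsilon N$ by Lemma C.1, and $|S|+2\varepsilon N\le2N$. The right side of (8) is then at least

$$\lambda\varepsilon^3N-1026\lambda^2\varepsilon^2N=\varepsilon^4N/4104 .$$

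By Markov's inequality, this has probability at most $\exp(-\varepsilon^4N/4104)$. Dividing by $\Pr(\mathcal E)$ proves the lemma. □

### D. Proof of Theorem 4.2

*Proof.* We prove the bound with $P$ replaced by $Z^TA^{-1}Z$ in the definitions of $M$ and $D$, where $A=A_0+ZZ^T$ and $A_0$ is any fixed positive definite matrix. The event in the theorem is an open condition on $P$. The stated case therefore follows from Fatou's lemma on letting $A_0=\tau I$ tend to zero.

Set

$$p=1/\lceil225/\delta^2\rceil,\qquad\varepsilon=p^{1+2/p},\qquad c_\delta=\varepsilon^4p/8208 .$$

We may assume $\theta\ne0$ and $R\ge4/p$, since the claim is trivial otherwise. Write $F(\theta)$ for the minimum in the theorem.

*Step 1: separating the scales.* We use the shifting device of Hochbaum and Maass (1985). Call $\sum_a\theta_a^2$, taken over a set of classes, the mass of that set. Place each class $a$ in the support of $\theta$ in the band $l\ge0$ for which

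$$p^{2l+2}<R\,\theta_a^2/n_a\le p^{2l}.$$

For some residue modulo $1/p$, the bands with that residue have total mass at most $p$. Discard them. The remaining bands form runs of fewer than $1/p$ consecutive integers, which we number $j=1,2,\dots$ in increasing order. The classes in run $j$ form *window* $j$, of mass $\mu_j$. Discard also every window with $\mu_j<p2^{-j}$.

Set the discarded entries of $\theta$ to zero. This removes mass at most $2p$, so it changes $\theta^TD\theta$ by at most $2p$. It changes $F$ by at most $2\sqrt{2p}$, because $\sqrt F$ is a seminorm bounded by the Euclidean norm. Since $12p+2\sqrt{2p}\le\delta$, it is enough to show, for the new $\theta$ and with the stated probability, that

$$F(\theta)\ge\theta^TD\theta-10p. \tag{9}$$

From here on we consider only the retained windows, keeping their numbers. There are at most $s$ of them. Let $N_j$ be the number of samples in window $j$, and let $\omega_j$ be its largest value of $\theta_a^2/n_a$. Then

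$$\omega_j\le\frac{p^{2(j-1)}}R,\qquad N_j\ge\frac{\mu_j}{\omega_j}\ge\frac{pR}2,\qquad\omega_jN_j\le p^{-2/p}\mu_j,\qquad\omega_jN_l\le p^{2(j-l)}\mu_l\quad(l<j). \tag{10}$$

The third inequality holds because a window spans fewer than $1/p$ bands. The fourth holds because at least $j-l$ discarded bands separate windows $l$ and $j$.

*Step 2: introducing pools.* For each class $a$ in a window, draw a pool of $n_a/p$ independent samples, and take a uniformly random subset of size $n_a$ as its training samples. This does not change the law of $M$ and $D$.

Condition on all pools and on the samples of all other classes. The vector $ZY\phi$ is then fixed. What remains random is the selection $T_j$ of training samples in each window, and these selections are independent.

*Step 3: constructing a fit.* Let $v=Y\theta$ and $\Phi(w)=2(Zv)^Tw-w^TAw$. For every $t$,

$$(\theta+t\phi)^TM(\theta+t\phi)=\max_w\{\Phi(w)+2t(ZY\phi)^Tw\}.$$

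Hence $F(\theta)\ge\Phi(w)$ for every $w\perp ZY\phi$.

Define vectors $w_j$ from the last window to the first. Given $w_{>j}=\sum_{l>j}w_l$, put

$$g_j=\sum_{l>j}\sum_{i\in T_l}v_iz_i-Aw_{>j}.$$

Let $\mathcal W_j$ be the space of vectors orthogonal to $ZY\phi$, to $g_j$, and to every $z_i$ in the pools of windows $l<j$. Let $w_j$ maximize

$$\Phi_j(w)=2\sum_{i\in T_j}v_iz_i^Tw-w^TAw$$

over $\mathcal W_j$. The orthogonality conditions give $\Phi(w_{>j}+w_j)=\Phi(w_{>j})+\Phi_j(w_j)$. Therefore

$$F(\theta)\ge\sum_j\Phi_j(w_j). \tag{11}$$

We claim that $\mathcal W_j$ depends only on the selections $T_l$ with $l>j$, and that $w_j$ depends only on those with $l\ge j$. This follows by downward induction. The vector $w_{>j}$ is orthogonal to the pools of all windows $l\le j$, so $Aw_{>j}$, and hence $g_j$, does not involve their selections. Likewise, the restriction of $w^TAw$ to $\mathcal W_j$ does not involve $T_l$ for $l<j$.

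*Step 4: bounding one window.* Fix $j$ and condition on all $T_l$ with $l\ne j$, which fixes $\mathcal W_j$. Let the columns of $O$ be an orthonormal basis of $\mathcal W_j$, and put

$$P'=Z^TO(O^TAO)^{-1}O^TZ,$$

with $P'=0$ if $\mathcal W_j=\{0\}$. Then $\Phi_j(w_j)=\sum_{i,i'\in T_j}v_iv_{i'}P'_{ii'}$.

Apply Lemma 4.2 to the pool of window $j$, with vectors $O^Tz_i$ and with label $\theta_a/\sqrt{n_a\omega_j}$ on class $a$. The fixed positive definite matrix of that lemma is $O^T(A-\sum_{i\in T_j}z_iz_i^T)O$, and $V=\mu_j/(p\omega_j)$. By (10), except with probability $4^s\exp(-c_\delta R)$,

$$\sum_{i,i'\in T_j,\ i\ne i'}v_iv_{i'}P'_{ii'}\ge-2p\mu_j-5\varepsilon\omega_jN_j\ge-7p\mu_j. \tag{12}$$

For the diagonal terms, note that $I-A^{1/2}O(O^TAO)^{-1}O^TA^{1/2}$ is an orthogonal projection whose rank is the codimension of $\mathcal W_j$. Thus $0\preceq P-P'\preceq I$, and $P-P'$ has rank at most $2+\sum_{l<j}N_l/p$. It follows that

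$$\sum_{i\in T_j}v_i^2(P_{ii}-P'_{ii})\le\omega_j\Big(2+\frac1p\sum_{l<j}N_l\Big). \tag{13}$$

By (10), the right sides of (13) sum to at most $4/R+2p\le3p$. Combining (11), (12) and (13) gives (9). The total failure probability is at most $s4^s\exp(-c_\delta R)\le8^s\exp(-c_\delta R)$. □

### E. Proof of Theorem 5.1

*Proof.* Let $\tau=\delta/(9J)$, and let $c'$ be the constant of Theorem 4.2 for accuracy $\tau^3$. For a constant $\kappa\in(0,1)$ to be chosen, put

$$L=\lfloor\kappa m/\log m\rfloor,\qquad R_j=mL^{j-1}.$$

For $m_0$ large and $c$ small, the hypotheses give $L\ge1$ and $k\le\kappa R_J\le m^J$.

*The nets.* Let $s_j=L^j$ for $j<J$, and $s_J=k$. For each set $\mathcal I$ of at most $s_j$ classes, consider the vectors $\psi$ supported in $\mathcal I$ with $\|\psi\|\le1$ and $\max_a\psi_a^2\le L^{1-j}$. Choose among them a $\tau$-net with at most $(3/\tau)^{|\mathcal I|}$ elements. Let $\mathcal N_j$ be the union of these nets, which includes $0$. Then

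$$|\mathcal N_j|\le\big(3(k+1)/\tau\big)^{L^j}\quad(j<J),\qquad|\mathcal N_J|\le(6/\tau)^k .$$

Since $L^l\log m\le\kappa R_l$ and $k\le\kappa R_J$, there is a constant $C\ge1$, depending only on $J$ and $\tau$, such that

$$8^{s_j}\prod_{l\le j}|\mathcal N_l|\le\exp(C\kappa R_j)\qquad(1\le j\le J).$$

Choose $\kappa=c'/(2C)$. For every $j$, and all $\psi_1\in\mathcal N_1,\dots,\psi_j\in\mathcal N_j$ with disjoint supports, apply Theorem 4.2 to $\psi_j$ and $\phi_{j-1}=\psi_1+\dots+\psi_{j-1}$, with $R=R_j$. Outside an event of probability at most $J\exp(-c'm/2)\le\exp(-cm)$, all these choices satisfy

$$\min_t\,(\psi_j+t\phi_{j-1})^TM(\psi_j+t\phi_{j-1})\ge\psi_j^TD\psi_j-\tau^3. \tag{14}$$

Assume from now on that (14) holds.

*Splitting a vector.* Let $\theta$ be any unit vector. For $j<J$, let its $j$-th piece consist of the entries with $L^{-j}<\theta_a^2\le L^{1-j}$, of which there are at most $L^j$. Let the $J$-th piece consist of the remaining entries.

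If the $j$-th piece has norm less than $2\tau$, put $\psi_j=0$. Otherwise let $\psi_j\in\mathcal N_j$ be within $\tau$ of it and supported within its support. The $\psi_j$ have disjoint supports, each is zero or has norm at least $\tau$, and $\|\theta-\phi_J\|\le2J\tau$. With $g=\max(h-\tau,0)$, the right side of (14) is at least $g\|\psi_j\|^2$ when $h\ge\tau$. The left side is nonnegative, so it is at least $g\|\psi_j\|^2$ in all cases.

*Combining the pieces.* We show by induction that

$$\phi_j^TM\phi_j\ge g^j\|\phi_j\|^2 .$$

The step is immediate if $\phi_{j-1}$ or $\psi_j$ is zero, because $g\le1$. Otherwise these two vectors are orthogonal, and the compression of $M$ to their span has determinant

$$\frac{\phi_{j-1}^TM\phi_{j-1}}{\|\phi_{j-1}\|^2}\cdot\frac{\min_t(\psi_j+t\phi_{j-1})^TM(\psi_j+t\phi_{j-1})}{\|\psi_j\|^2}\ge g^{j-1}\cdot g .$$

Its larger eigenvalue is at most 1, so its smaller eigenvalue is at least $g^j$. This proves the step.

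It follows that $\|M^{1/2}\theta\|\ge g^{J/2}-4J\tau$, and hence

$$\theta^TM\theta\ge g^J-8J\tau\ge h^J-9J\tau=h^J-\delta .$$

By (4), $\alpha_{k-1}^2\ge h^J-\delta$.

When $J=1$, (14) says that $\psi^T(M-D)\psi\ge-\tau^3$ on a $\tau$-net of the unit ball. Since $\|M-D\|\le1$, we obtain $M-D\succeq-3\tau I\succeq-\delta I$. □

### F. Proof of Theorem 5.2

*Proof.* Put $\eta=1-h_0$ and $\sigma=\sqrt{h_0m}$. For large $m$, choose integers $K\le m^2$ with $K/m\to\infty$ and $2JK^{J-1}<k$.

*The distributions.* Take two complete $K$-ary trees with $J$ levels each, and let every node be a class. For $J=1$ each tree is a single leaf. Give each non-root node $b$ its own coordinate vector $u_b$, and put $u_b=0$ for the two roots. Reserve $n$ further coordinates, and call a standard Gaussian vector in these coordinates a *free* sample.

- A sample of a leaf $b$ equals $u_b$ with probability $\eta$, and is free otherwise.
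- A sample $x_i$ of an internal node $b$ equals $u_b-\sigma u_{B_i}$, where $B_i$ is a uniformly random child of $b$.
- The remaining classes, of which there is at least one, have only free samples.

Let $\mathbf 1_i$ be the $i$-th coordinate vector of $\mathbb R^n$. The free samples are almost surely linearly independent, so $P\mathbf 1_i=\mathbf 1_i$ for each of them. The range of $P$ thus contains both $e$ and the indicator of an entirely free class. Hence $M$ has the eigenvalue 1 at least twice, and $\alpha_1=1$.

For a leaf $b$, let $\mathcal I_b$ index its samples equal to $u_b$. For an internal node $b$, let $\mathcal I_b$ index its samples whose child is chosen by no other sample. Put $m_b=|\mathcal I_b|$. The mean of $m_b$ is $\eta m$ for a leaf, and at least $m-m^2/K$ for an internal node. Changing one sample changes $m_b$ by at most 2, and the number of nodes is polynomial in $m$. By the bounded differences inequality, with probability tending to 1,

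$$m_b=(\eta+o(1))m\ \text{ for all leaves},\qquad m_b=(1-o(1))m\ \text{ for all internal nodes}.$$

We work on this event. All estimates below are uniform over the nodes.

*The leverages.* For non-root nodes, define $w_b=u_b$ at a leaf, and

$$w_b=u_b+\frac\sigma m\sum_{i\in\mathcal I_b}w_{B_i}$$

at an internal node. Let $\Lambda_b$ be the sum of $(w_b^Tx_i)^2$ over the samples of $b$ and its descendants. At a leaf, $\Lambda_b=m_b$. At an internal node,

$$\Lambda_b=m_b\eta^2+(m-m_b)+\frac{h_0}m\sum_{i\in\mathcal I_b}\Lambda_{B_i}.$$

Since $\eta^2+h_0\eta=\eta$, induction gives $\Lambda_b=(\eta+o(1))m$.

Let $b$ be any internal node, possibly a root, and let $i\in\mathcal I_b$. Outside the subtree of $B_i$, the only sample not orthogonal to $w_{B_i}$ is $x_i$, and $w_{B_i}^Tx_i=-\sigma$. The vector $X^Tw_{B_i}$ lies in the range of $P$, so

$$P_{ii}\ge\frac{(w_{B_i}^Tx_i)^2}{\|X^Tw_{B_i}\|^2}=\frac{\sigma^2}{\sigma^2+\Lambda_{B_i}}=h_0+o(1).$$

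Thus $h_b\ge h_0-o(1)$ for internal nodes. In a leaf, each free sample has leverage 1, and the identical samples have total leverage at most 1, so $h_b=h_0+o(1)$. The remaining classes have leverage 1. Hence $h\to h_0$.

*The smallest eigenvalue.* Define $f_b\in\mathbb R^n$ for every node by

$$f_b=\frac1{m_b}\sum_{i\in\mathcal I_b}\big(\mathbf 1_i+\sigma f_{B_i}\big).$$

Here and below, terms involving $B_i$ are omitted at a leaf. By induction, $Xf_b=u_b$.

Let $\Pi=I-YY^T$, which subtracts the class means. The vectors $f_{B_i}$, for $i\in\mathcal I_b$, are supported on disjoint sets of classes, none containing $b$. Therefore

$$\|f_b\|^2=\frac1{m_b}+\frac{\sigma^2}{m_b^2}\sum_{i\in\mathcal I_b}\|f_{B_i}\|^2,\qquad\|\Pi f_b\|^2=\frac1{m_b}-\frac1m+\frac{\sigma^2}{m_b^2}\sum_{i\in\mathcal I_b}\|\Pi f_{B_i}\|^2 .$$

If the subtree of $b$ has $l$ levels, induction on $l$ gives

$$m\|f_b\|^2\to\frac1\eta,\qquad m\|\Pi f_b\|^2\to\frac{h_0^{\,l}}\eta .$$

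At each root, $Xf_b=0$ and $\|\Pi f_b\|^2/\|f_b\|^2\to h_0^J$.

Choose a unit vector $f$ in the span of the two root vectors with $e^Tf=0$. The two trees have no class in common, so $\|\Pi f\|^2\to h_0^J$. Since $Zf=0$, we have $I-P\succeq ff^T$, and thus $I-M\succeq(Y^Tf)(Y^Tf)^T$. Therefore

$$\alpha_{k-1}^2\le1-\|Y^Tf\|^2=\|\Pi f\|^2=h_0^J+o(1).\qquad\square$$
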